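\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\widetilde{R}}

\title{Near-Minimax Lower and Upper Approximations from Noisy Data with respect to a Fuzzy Preorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A granular approximation estimates an unknown fuzzy set by the nearest set that is consistent with a fuzzy $T$-preorder. We study how accurately the unknown set can be recovered from one independent noisy label on each of $n$ given instances. For every $t$-norm and every $T$-preorder, we construct lower and upper approximations that enclose the unknown set with prescribed probability. The randomized construction solves $O(\log n)$ maximum flow problems. Suppose that the confidence level is fixed and at least $7/8$, and that the labels are Gaussian with fixed variance at most one, or binary with probabilities bounded away from 0 and 1. Then the expected squared distance between the two approximations is within a factor $O(\log n)$ of the best worst-case value that any method can guarantee for the given relation. It is also within a factor $O(\log^2 n)$ of the minimax estimation risk, and this second factor cannot be reduced in general. In particular, the lower approximation is a polynomial-time, near-minimax estimator for every $T$-preorder. The granular approximation with squared loss does not have this property: on an explicit relation it loses a factor $n^{2/5}$, up to a logarithm.
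\end{abstract}

\section{Introduction}

In many prediction problems, a relation between instances restricts their decisions. An applicant who is better on all criteria should not get a worse rating, and similar apartments should have similar prices. Observed labels often violate such restrictions. Rough set theory \cite{pawlak} responds by enclosing the observed decision between a lower and an upper approximation, and fuzzy rough sets \cite{dubois} do the same for gradual relations. These approximations enclose the observed labels together with their noise, so more data can only move them further apart.

Kotłowski and Słowiński \cite{ks} treated the violations as random errors and removed them by minimizing a loss under the constraints of a crisp preorder. Palangetić, Cornelis, Greco and Słowiński \cite{source} extended this method to a fuzzy $T$-preorder, where $T$ is a $t$-norm. They assume that a characteristic of the labels, such as their mean or a quantile, is a consistent (\emph{granularly representable}) fuzzy set. They estimate it by the consistent set of least empirical loss, called the \emph{granular approximation}. Their article does not examine how far this estimate is from the unknown set. This leaves two questions. What accuracy does a given fuzzy relation allow, and can it be reached efficiently?

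Answers are known for particular relations. For coordinatewise dominance on a grid, least squares is minimax optimal up to logarithms \cite{han}, and block estimators are studied in \cite{deng}. For a total order, Dümbgen \cite{dumbgen} constructed optimal confidence bands. For the Łukasiewicz $t$-norm and a symmetric relation, consistency is a Lipschitz condition. Here least squares misses the optimal rate on Euclidean domains of dimension three and more \cite{riskbias,supnorm}, a type of failure that goes back to Birgé and Massart \cite{birge}. For an arbitrary bounded convex constraint and Gaussian noise, Neykov \cite{neykov} characterized the minimax risk by local entropy, and the optimality of least squares is examined in \cite{prasadan}. The optimal estimator of \cite{neykov} searches through packing sets, which may be exponentially large. A general $T$-preorder is neither crisp nor symmetric, has no dimension, and need not define a convex constraint. We are not aware of an earlier polynomial-time method that is near-minimax in this generality.

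We give such a method. It returns to the form of the answer used in rough set theory, a lower and an upper approximation, but these now enclose the \emph{unknown} set with probability at least $1-\delta$. Their distance is bounded by a combinatorial parameter that we call the granular width (Theorem \ref{thm:upper}). This holds for means under sub-Gaussian noise, and for quantiles when the label densities are bounded above and below. In the Gaussian and binary models of Section \ref{sec:stat}, the same parameter limits the accuracy of every method (Theorem \ref{thm:lower}). In those models, for a fixed noise level and fixed $\delta\le 1/8$, our approximations are therefore within $O(\log n)$ of the best possible ones and within $O(\log^2 n)$ of the minimax risk (Theorem \ref{thm:main}). The comparison is made separately for each relation, with constants that depend neither on the relation nor on the $t$-norm. All errors are measured on the given instances.

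Several ingredients have known origins. Bounding a monotone function by averages over dominated points is the principle of \cite{dumbgen}. Our flow network is a weighted version of the bipartite graph in Fulkerson's proof of Dilworth's theorem \cite{fulkerson}, and bipartite flows also appear in \cite{source}, as duals of the quantile problem. The lower bounds use Assouad's argument \cite{tsybakov}, two-point bounds for confidence intervals \cite{cai}, and the sampling at dyadic rates known from the unique coverage problem \cite{demaine}. That a hardest rectangular subproblem can determine a minimax risk was shown for orthosymmetric, quadratically convex sets in \cite{donoho}.

Section \ref{sec:prelim} collects the facts on fuzzy relations that we need. Section \ref{sec:stat} states the statistical problem and defines the granular width. Section \ref{sec:calc} presents the algorithm, and Section \ref{sec:prop} proves its near-optimality. Section \ref{sec:examples} derives explicit rates, compares the method with the granular approximation, and shows that the factor $\log^2 n$ is sharp. Section \ref{sec:concl} concludes. The analysis of the algorithm is in Appendix \ref{app:proof}.

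\section{Preliminaries}
\label{sec:prelim}

\subsection{Fuzzy relations and granular approximations}

Let $U$ be a set of $n\ge 2$ instances. A fuzzy set is a map $A:U\to[0,1]$. Inclusion, union and intersection are the pointwise order, maximum and minimum, and $\|A-B\|^2=\sum_u(A(u)-B(u))^2$. We identify a number with the corresponding constant fuzzy set.

A $t$-norm is a commutative, associative, non-decreasing operation $T$ on $[0,1]$ with neutral element 1. We do not assume any continuity. The Łukasiewicz $t$-norm is $T_L(x,y)=\max(0,x+y-1)$. A $T$-preorder is a map $\R:U\times U\to[0,1]$ with $\R(u,u)=1$ and $T(\R(w,v),\R(v,u))\le\R(w,u)$. Following \cite{source}, a fuzzy set $A$ is \emph{granularly representable} if
\begin{equation}
\label{eq:gr}
T(\R(v,u),A(u))\le A(v),\qquad u,v\in U.
\end{equation}
For a crisp relation this is monotonicity. For $T_L$ it reads $A(u)-A(v)\le 1-\R(v,u)$. Given observed labels $\bar A(u)$, the granular approximation with squared loss minimizes $\|\bar A-A\|^2$ over all fuzzy sets $A$ satisfying (\ref{eq:gr}).

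\subsection{Granular lattices}

Our proofs use only three properties of the granularly representable sets.

\begin{definition}
A family $\G\subseteq[0,1]^U$ is a \emph{granular lattice} if:
\begin{enumerate}
\item[(G1)] it is closed under finite unions and intersections, and it has a least member $\bot$ and a greatest member $\top$, with $\bot(u)<\top(u)$ for all $u$;
\item[(G2)] it is a connected subset of $\mathbb{R}^U$;
\item[(G3)] for every $u$ and $b\in[\bot(u),\top(u)]$, there is a least $A\in\G$ with $A(u)\ge b$. We denote it by $G_{u,b}$ and call it a \emph{granule}.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:lattice}
Let $T$ be a $t$-norm, $\R$ a $T$-preorder and $0\le s<s'\le 1$. The granularly representable sets with values in $[s,s']$ form a granular lattice, with
\[
G_{u,b}(v)=\max\big(s,T(\R(v,u),b)\big).
\]
\end{proposition}

\begin{proof}
A non-decreasing map commutes with maxima and minima of two numbers, so unions and intersections preserve (\ref{eq:gr}). Constants satisfy (\ref{eq:gr}) because $T(r,c)\le c$. This gives (G1). The path $c\mapsto A\cap c$, $c\in[s,s']$, joins $\bot=s$ to $A$, which gives (G2). By associativity and $T$-transitivity, $v\mapsto T(\R(v,u),b)$ satisfies (\ref{eq:gr}). Its largest value is $b$, taken at $u$. By (\ref{eq:gr}), it is contained in every granularly representable $A$ with $A(u)\ge b$. Its union with $s$ is therefore the granule in (G3).
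\end{proof}

From now on, $\G$ is an arbitrary granular lattice.

\begin{lemma}
\label{lem:between}
Let $F'\subseteq F$ be members of $\G$ and $0\le x\le\|F-F'\|$. There is $B\in\G$ with $F'\subseteq B\subseteq F$ and $\|F-B\|=x$.
\end{lemma}

\begin{proof}
The members of $\G$ between $F'$ and $F$ are the image of $\G$ under the continuous map $B\mapsto F'\cup(B\cap F)$, so they form a connected set. Apply the intermediate value theorem to $\|F-B\|$.
\end{proof}

\section{Statistical approach to lower and upper approximations}
\label{sec:stat}

\subsection{Observations}

The lattice $\G$ is known and $A\in\G$ is unknown. We observe independent labels $\bar A(u)$, $u\in U$. They are linked to $A$ by a known score $\psi(y,a)$, which plays the role of the negative derivative of a loss. Put $m_u(a)=E\,\psi(\bar A(u),a)$. We use the following conditions, for all $u\in U$ and $a\in[0,1]$.
\begin{enumerate}
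\item[(A1)] $|m_u(a)|\le 1$ and $E\exp\big(s[\psi(\bar A(u),a)-m_u(a)]\big)\le e^{s^2/2}$ for all real $s$.
\item[(A2)] $m_u(a)\ge 0$ if $a<A(u)$, and $m_u(a)\le 0$ if $a>A(u)$.
\item[(A3)] $\kappa|A(u)-a|\le|m_u(a)|\le|A(u)-a|$, where $1/\kappa$ is a given positive integer.
\end{enumerate}

Both losses of \cite{source} are covered. If $A(u)$ is the mean of $\bar A(u)$, take $\psi(y,a)=y-a$ and $\kappa=1$. All three conditions then hold for labels in $[0,1]$, and for Gaussian labels of variance at most 1.

If $A(u)$ is the $p$-quantile of $\bar A(u)$, $0<p<1$, take $\psi(y,a)=(p-\mathbf{1}_{y\le a})/c_2$ with $c_2\ge 1$. Then (A1) and (A2) hold for arbitrary distributions. In particular, they hold for every granularly representable random fuzzy set in the sense of \cite{source} whose values are independent. Condition (A3) holds if the labels have densities between $c_1>0$ and $c_2$ on $[0,1]$ and $\kappa\le c_1/c_2$.

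\subsection{Confidence approximations and minimax risk}

Optimality statements require a specified distribution of the labels. We consider two \emph{standard models}, each with a noise level $\sigma\in(0,1]$.
\begin{itemize}
\item \emph{Regression.} The label $\bar A(u)$ is Gaussian with mean $A(u)$ and variance $\sigma^2$.
\item \emph{Binary classification.} The label $\bar A(u)\in\{0,1\}$ has mean $A(u)$, all members of $\G$ take values in $[\gamma,1-\gamma]$ for some $\gamma>0$, and we put $\sigma^2=\gamma(1-\gamma)/2$.
\end{itemize}
Both satisfy (A1)--(A3) with $\psi(y,a)=y-a$ and $\kappa=1$. In both, the Kullback--Leibler divergence between the laws $P_A$ and $P_B$ of the data is at most $\|A-B\|^2/(2\sigma^2)$. Pinsker's inequality \cite{tsybakov} then bounds the total variation distance:
\begin{equation}
\label{eq:tv}
\|A-B\|\le\sigma\quad\Longrightarrow\quad \mathrm{TV}(P_A,P_B)\le\tfrac12 .
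\end{equation}

\begin{definition}
A \emph{confidence approximation} of level $1-\delta$ is a pair of fuzzy sets $(A^-,A^+)$, calculated from the labels and possibly randomized, such that
\[
P_A(A^-\subseteq A\subseteq A^+)\ge 1-\delta\qquad\text{for all }A\in\G.
\]
In a standard model we put
\[
\B_\delta=\inf_{(A^-,A^+)}\ \sup_{A\in\G}E_A\|A^+-A^-\|^2,\qquad
\M=\inf_{\hat A}\ \sup_{A\in\G}E_A\|\hat A-A\|^2 .
\]
The infima range over all confidence approximations of level $1-\delta$ and over all estimators, with no limit on running time.
\end{definition}

\subsection{Granular width}

\begin{definition}
A \emph{window system} consists of a set $D\subseteq U$ and numbers $\bot(u)\le a_u<b_u\le\top(u)$ for $u\in D$. Put $t_u=b_u-a_u$. For $u,v\in D$ we write
\[
u\to v\quad\text{if}\quad G_{u,b_u}(v)>a_v .
\]
The system is \emph{$\lambda$-sparse} if $\sum_{v:\,u\to v}t_v^2\le\lambda$ for every $u\in D$. The \emph{granular width} $W(\lambda)$ is the supremum of $\sum_{u\in D}t_u^2$ over all $\lambda$-sparse window systems.
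\end{definition}

Note that $u\to u$. Each arrow is a decision rule that is valid for all $A\in\G$:
\begin{equation}
\label{eq:rule}
u\to v\ \text{ and }\ A(u)\ge b_u\quad\Longrightarrow\quad A(v)>a_v .
\end{equation}
In a sparse system, few such rules connect the windows. For example, an antichain of a crisp preorder, with all windows equal to $[0,1]$, is 1-sparse.

\begin{proposition}
\label{prop:scaling}
For $c\ge 1$ we have $W(\lambda)\le W(c\lambda)\le cW(\lambda)$. Moreover, $\|\top-\bot\|^2\le nW(1)$.
\end{proposition}

\begin{proof}
The first inequality is immediate. In a $c\lambda$-sparse system, replace each $b_u$ by $a_u+t_u/\sqrt c$. Granules do not grow, so no new arrow appears, and the resulting system is $\lambda$-sparse. This proves the second inequality. Finally, each single window $[\bot(u),\top(u)]$ is a 1-sparse system.
\end{proof}

\section{Calculation of confidence approximations}
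\label{sec:calc}

The algorithm keeps an interval $[l_u,r_u]$ for each $A(u)$ and shortens these intervals in rounds. In each round it places a window $[a_u,b_u]$ inside each interval. Suppose that a weighted sum of the scores $\psi(\bar A(u),b_u)$, over instances $u\to v$, is significantly positive. Then $A(u)\ge b_u$ for at least one of these instances. We need not know for which one, since (\ref{eq:rule}) gives $A(v)>a_v$ in any case. Upper bounds are obtained in the same way.

The difficulty is the choice of weights. Most instances $u\to v$ may lie far below their windows, and they would then hide the informative ones. We take the weights from a flow in which almost every instance sends as much as it receives. No arrow leads from an instance above its window to an instance below its window. Because the flow is balanced, little of it can then go in the opposite direction either.

Let $V\subseteq U$ carry a window system, let $h_u=r_u-l_u$ and $w_u=h_u^2$, and let $\Lambda>0$. The flow solves
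\begin{equation}
\label{eq:flow}
\begin{aligned}
&\text{maximize} && \textstyle\sum_{u,v\in V}\pi_{uv}\\
&\text{subject to} && \textstyle\sum_{v}\pi_{uv}\le w_u,\quad \sum_{v}\pi_{vu}\le w_u, && u\in V,\\
& && 0\le\pi_{uv}\le w_uw_v/\Lambda, && u\to v,\\
& && \pi_{uv}=0, && u\not\to v .
\end{aligned}
\end{equation}
This is a maximum flow problem on two copies of $V$, a source and a sink. The capacities $w_uw_v/\Lambda$ spread each weighted sum over many labels. Each round reads a fresh random batch of labels, so that the weights do not depend on the labels to which they are applied.

For $\delta\in(0,1/2]$, the parameters are
\begin{gather*}
J=\frac{20}{\kappa}+2,\qquad \beta=\frac{\kappa}{40},\qquad \rho=\frac{\beta}{2J},\qquad
K=\Big\lceil\frac{\ln n}{\rho}\Big\rceil,\qquad
\lambda_0=\Big\lceil\frac{48}{\beta^2}\ln\frac{4Kn^2}{\delta}\Big\rceil,\\
q_k=\frac{\rho}{4}\Big(1-\frac{\rho}{2}\Big)^{K-k},\qquad
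s_k=1-\prod_{i=1}^{k}(1-q_i),\qquad s_0=0 .
\end{gather*}
Observe that $s_K\le\sum_kq_k<1/2$.

\begin{algorithm}[H]
\caption{Narrowing of intervals}
\label{alg:narrow}
\begin{algorithmic}[1]
\State \textbf{Input:} labels $\bar A(u)$ and numbers $\zeta_u\in[0,1]$, $u\in U$.
\State Set $l_u=\bot(u)$ and $r_u=\top(u)$ for all $u$.
\For{$k=1,\dots,K$}
\State Set $V=\{u:\zeta_u\ge s_{k-1}\}$, $X=\{u\in V:\zeta_u<s_k\}$ and $\Lambda=\lambda_0/q_k$.
\State Draw $j$ uniformly from $\{2,\dots,J-1\}$.
\State For $u\in V$, set $h_u=r_u-l_u$, $w_u=h_u^2$, $a_u=l_u+\frac{j-1}{J}h_u$, $b_u=l_u+\frac{j}{J}h_u$.
\State Calculate an optimal solution $\pi$ of (\ref{eq:flow}).
\For{$v\in V$}
\State $Z_v=\sum_{u\in X}\frac{\Lambda\pi_{uv}}{h_uw_v}\,\psi(\bar A(u),b_u)$
\State $Z'_v=-\sum_{u\in X}\frac{\Lambda\pi_{vu}}{h_uw_v}\,\psi(\bar A(u),a_u)$
\State If $Z_v\ge\beta\lambda_0/2$, set $l_v=a_v$. If $Z'_v\ge\beta\lambda_0/2$, set $r_v=b_v$.
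\EndFor
\EndFor
\State \textbf{Output:} the intervals $[l_u,r_u]$.
\end{algorithmic}
\end{algorithm}

The complete procedure draws independent uniform numbers $\zeta_u$ and runs Algorithm \ref{alg:narrow} twice, first with $\zeta_u$ and then with $1-\zeta_u$. Instance $u$ takes its interval from the first run if $\zeta_u\ge1/2$, and from the second run otherwise. The result is
\begin{equation}
\label{eq:output}
A^-=\bigcup_{u\in U}G_{u,l_u},\qquad A^+(u)=r_u .
\end{equation}

\begin{theorem}
\label{thm:upper}
Let $\G$ be a granular lattice, $A\in\G$ and $\delta\in(0,1/2]$, and let the labels be independent. The sets (\ref{eq:output}) have the following properties.
\begin{enumerate}
\item[(a)] $A^-\in\G$. Under (A1) and (A2), $P(A^-\subseteq A\subseteq A^+)\ge 1-\delta$.
\item[(b)] Under (A1)--(A3), both $E\|A^+-A^-\|^2$ and $E\|A^--A\|^2$ are at most
\[
C_\kappa\,W\big(\ln(n/\delta)\big),
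\]
where $C_\kappa$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

For fixed $\kappa$, the procedure solves $O(\log n)$ maximum flow problems with at most $2n+2$ nodes, and it evaluates $O(n^2\log n)$ values of granules. In the setting of Proposition \ref{prop:lattice}, each such value costs one evaluation of $T$. The granular width is not an input and is never calculated.

If $T$ is left-continuous, $A^+$ can be replaced by its fuzzy rough lower approximation, which is the largest granularly representable set contained in it (see \cite{source}). This set contains $A$ whenever $A^+$ does, and it lies between $\bot$ and $\top$. The proof of Theorem \ref{thm:upper} applies unchanged, and both approximations are then granularly representable.

\section{Properties}
\label{sec:prop}

We now show that no method can do much better. Throughout this section we work in a standard model with $\delta\le1/8$.

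\begin{lemma}
\label{lem:twopoint}
Let $F\in\G$, and for each $v\in U$ let $B_v\in\G$ satisfy $\|B_v-F\|\le\sigma$. Then
\[
\sum_{v\in U}(B_v(v)-F(v))^2\le4\B_\delta .
\]
\end{lemma}

\begin{proof}
Take any confidence approximation. Under $P_F$ it encloses $F$ with probability at least $7/8$. By (\ref{eq:tv}), it encloses $B_v$ with probability at least $3/8$. It thus encloses both with probability at least $1/4$, and then $A^+(v)-A^-(v)\ge|B_v(v)-F(v)|$. Square, take expectations and sum over $v$.
\end{proof}

Fix a window system on $D$. For $S\subseteq D$ define
\[
F_S=\bigcup_{u\in S}G_{u,b_u},\qquad F_\emptyset=\bot,\qquad
Q(S)=\sum_{u\in S}\min\big(\sigma^2,\|F_S-F_{S\setminus\{u\}}\|^2\big).
\]

\begin{lemma}
\label{lem:cube}
For every $S\subseteq D$ we have $Q(S)\le4\B_\delta$ and $Q(S)\le8\M$.
\end{lemma}

\begin{proof}
The difference $F_S-F_{S\setminus\{u\}}$ is positive at $v$ only if the granule of $u$ is strictly larger at $v$ than all other granules from $S$. These differences therefore have disjoint supports. By Lemma \ref{lem:between}, for each $u\in S$ there is a function $\phi_u$ with
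\[
0\le\phi_u\le F_S-F_{S\setminus\{u\}},\qquad F_S-\phi_u\in\G,\qquad
\|\phi_u\|^2=\min\big(\sigma^2,\|F_S-F_{S\setminus\{u\}}\|^2\big).
\]
The supports $U_u$ of the functions $\phi_u$ are disjoint. The first claim follows from Lemma \ref{lem:twopoint} with $F=F_S$, taking $B_v=F_S-\phi_u$ for $v\in U_u$ and $B_v=F_S$ for the remaining $v$.

For the second claim, disjointness gives, for every non-empty $S'\subseteq S$,
\[
F_S-\sum_{u\in S'}\phi_u=\bigcap_{u\in S'}(F_S-\phi_u)\in\G .
\]
Draw the unknown set uniformly from the family $F_S-\sum_{u\in S'}\phi_u$, $S'\subseteq S$. Fix $u$ and condition on $S'\setminus\{u\}$. Two equally likely sets remain, and they differ by $\phi_u$. For any value of an estimator, its squared errors on $U_u$ with respect to these two sets add up to at least $\|\phi_u\|^2/2$. By (\ref{eq:tv}), the two laws of the data have common mass at least $1/2$. The average risk on $U_u$ is therefore at least $\|\phi_u\|^2/8$. Summing over $u$ completes the proof.
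\end{proof}

\begin{theorem}
\label{thm:lower}
Consider a standard model on a granular lattice, let $\delta\le1/8$, and put $L=\lfloor\log_2n\rfloor+1$. Then
\begin{enumerate}
\item[(a)] $W(\sigma^2)\le24\,\B_\delta$;
\item[(b)] $W(\lambda)\le96\,L\,(\lambda/\sigma^2+3L)\,\M$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a $\sigma^2$-sparse system and put $\omega=\sum_{u\in D}t_u^2$. Since $u\to u$, we have $t_u^2\le\sigma^2$. Form $S$ by including each $u\in D$ independently with probability $p_u=t_u^2/(2\sigma^2)$.

Call $v\in D$ \emph{free} if no $u\in S$ satisfies $u\to v$. Call it \emph{heavy} if $\|F_{S\cup\{v\}}-F_{S\setminus\{v\}}\|>\sigma$. By sparsity,
\[
\sum_vt_v^2\,P(v\text{ is not free})\le\sum_up_u\sum_{v:\,u\to v}t_v^2\le\frac{\omega}{2}.
\]
Whether $v$ is heavy is independent of the event $v\in S$. Hence, by Lemma \ref{lem:cube},
\[
\sum_vt_v^2\,P(v\text{ is heavy})=2\sigma^2\,E\,|\{v\in S:v\text{ is heavy}\}|\le2\,E\,Q(S)\le8\B_\delta .
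\]
If $v$ is free and not heavy, then $v\notin S$ and $F_S(v)\le a_v$. The set $B_v=F_{S\cup\{v\}}$ then satisfies $B_v(v)\ge b_v$ and $\|B_v-F_S\|\le\sigma$. By Lemma \ref{lem:twopoint}, the sum of $t_v^2$ over such $v$ is at most $4\B_\delta$, for every $S$. The three cases together give $\omega\le\omega/2+12\B_\delta$.

(b) Take a $\lambda$-sparse system and again put $\omega=\sum_{u\in D}t_u^2$. For $v\in D$ let
\[
\chi_v(y)=\min\big(\max(y-a_v,0),\,t_v\big),\qquad c_{uv}=\chi_v\big(G_{u,b_u}(v)\big).
\]
Then $c_{vv}=t_v$, and $c_{uv}>0$ exactly when $u\to v$. For $S\subseteq D$, let $g_v$ be the difference between the largest and the second largest of the numbers $c_{uv}$, $u\in S$, where missing numbers count as 0.

We first find $S$ with large gaps $g_v$. Draw $i$ uniformly from $\{0,\dots,L-1\}$, and include each $u\in D$ in $S$ independently with probability $p=2^{-i-1}$. Fix $v$, sort the numbers $c_{uv}$, $u\in D$, as $t_v=y_1\ge y_2\ge\cdots$, and put $y_k=0$ for $k>|D|$. Given $i$ with $2^i\le|D|$, consider the event that $S$ contains exactly one of the first $2^i$ instances and no other instance of rank below $2^{i+1}$. Its probability is at least
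\[
2^ip\,(1-p)^{2^{i+1}-2}\ge\frac1{2e}>\frac16 ,
\]
and on this event $g_v\ge y_{2^i}-y_{2^{i+1}}$. If $2^i>|D|$, this difference is zero. Since $2^L>n$, the differences add up to $t_v$, and so $Eg_v\ge t_v/(6L)$. We can thus fix $S$ with
\begin{equation}
\label{eq:gaps}
\sum_{v\in D}t_vg_v\ge\frac{\omega}{6L}.
\end{equation}

For $u\in S$, let $D_u$ consist of those $v$ for which $g_v>0$ and the largest number is $c_{uv}$. These sets are disjoint. For $v\in D_u$ we have $u\to v$. Since $\chi_v$ is non-decreasing and 1-Lipschitz, and $\chi_v(\bot(v))=0$, we also have
\[
g_v=\chi_v(F_S(v))-\chi_v(F_{S\setminus\{u\}}(v))\le F_S(v)-F_{S\setminus\{u\}}(v).
\]
We split the sum in (\ref{eq:gaps}) according to $u$. At most $Q(S)/\sigma^2$ instances $u\in S$ satisfy $\|F_S-F_{S\setminus\{u\}}\|>\sigma$. Each of them contributes at most $\sum_{v\in D_u}t_v^2\le\lambda$. Over the sets $D_u$ of the other instances, the sum of $g_v^2$ is at most $Q(S)$. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{\omega Q(S)}$ in total. Therefore
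\[
\frac{\omega}{6L}\le\frac{\lambda}{\sigma^2}Q(S)+\sqrt{\omega Q(S)}
\le\frac{\lambda}{\sigma^2}Q(S)+\frac{\omega}{12L}+3L\,Q(S).
\]
Thus $\omega\le12L(\lambda/\sigma^2+3L)Q(S)$, and Lemma \ref{lem:cube} finishes the proof.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\G$ be a granular lattice, for instance the one defined by any $t$-norm and any $T$-preorder. Consider a standard model on $\G$ with noise level $\sigma$, and let $\delta\le1/8$. The sets (\ref{eq:output}), calculated with $\psi(y,a)=y-a$ and $\kappa=1$, form a confidence approximation of level $1-\delta$, and for every $A\in\G$,
\[
\max\big(E_A\|A^+-A^-\|^2,\ E_A\|A^--A\|^2\big)\le\frac{C}{\sigma^2}\,\ln\frac n\delta\cdot\min\big(\B_\delta,\ \M\ln n\big).
\]
\end{theorem}

\begin{proof}
Put $\ell=\ln(n/\delta)\ge1$. By Theorem \ref{thm:upper}, the left side is at most $C_1W(\ell)$. Proposition \ref{prop:scaling} and Theorem \ref{thm:lower}(a) give $W(\ell)\le\ell\sigma^{-2}W(\sigma^2)\le24\ell\sigma^{-2}\B_\delta$. The other bound follows from Theorem \ref{thm:lower}(b), because $L\le3\ln n\le3\ell$ and $\sigma\le1$.
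\end{proof}

The same inequalities describe the two benchmarks combinatorially. For fixed $\sigma$ and $\delta\le 1/8$ there are constants $c,C>0$ such that, for every granular lattice,
\[
c\,\frac{W(\ln n)}{\ln n}\le\B_\delta\le C\,W(\ln n),\qquad
c\,\frac{W(\ln n)}{\ln^2n}\le\M\le C\,W(\ln n).
\]

\section{Didactic Examples}
\label{sec:examples}

In this section, $\G$ consists of all granularly representable sets.

\subsection{Explicit rates}

\begin{proposition}
\label{prop:cover}
Let $T\ge T_L$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] If $U$ splits into $N$ groups with $\R\ge1-\varepsilon$ inside each group, then $W(\lambda)\le n\varepsilon^2+\lambda N$.
\item[(b)] If any $N+1$ instances include two different ones with $\R(v,u)\ge1-\varepsilon$, then $W(\lambda)\le4n\varepsilon^2+2\lambda N/\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a $\lambda$-sparse system and call $t_u^2$ the weight of $u$. If $\R(v,u)\ge1-\varepsilon$, then $G_{u,b_u}(v)\ge b_u-\varepsilon$.

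(a) Windows of length at most $\varepsilon$ weigh at most $n\varepsilon^2$ in total. Among the longer windows in one group, choose $u$ with the largest $b_u$. For each of these windows $b_u-\varepsilon\ge b_v-\varepsilon>a_v$, so $u\to v$. Their total weight is thus at most $\lambda$.

(b) Windows of length at most $2\varepsilon$ weigh at most $4n\varepsilon^2$. Each longer window has an integer $i$ with $a_u<i\varepsilon$ and $(i+1)\varepsilon\le b_u$. This divides them into at most $1/\varepsilon$ classes. Within a class, $\R(v,u)\ge1-\varepsilon$ implies $u\to v$. In any non-empty subset of the class, the weighted average over $v$ of $\sum_{u:\,u\to v}t_u^2$ is at most $\lambda$, by sparsity. Hence some $v$ weighs at most $2\lambda$ together with all its neighbours in both directions. Remove these instances and repeat. No arrow joins two of the selected instances, so the class is exhausted within $N$ steps.
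\end{proof}

The examples in \cite{source} use $T_L$ and the triangular similarity, which is $\R(u,v)=1-\|u-v\|_\infty$ once the $d$ attributes are scaled to $[0,1]$. Part (a) applies with $N=\lceil1/\varepsilon\rceil^d$. For fixed $d$, $\kappa$ and $\delta$, and for any positions of the instances, Theorem \ref{thm:upper} gives
\[
\tfrac1n\,E\|A^+-A^-\|^2=O\big((\ln n/n)^{2/(d+2)}\big).
\]
Part (b) needs no symmetry. For a crisp preorder whose largest antichain has $N$ elements, it gives the bound $O((N\ln n/n)^{2/3})$.

\subsection{Comparison with the granular approximation}

The next example is an elementary finite analogue of the failures of Lipschitz least squares in \cite{riskbias,supnorm}. The granular approximation flattens the unknown set in order to gain room for fitting the noise.

\begin{proposition}
\label{prop:lse}
Let $n=k^5$ for an integer $k\ge2^{10}$, and consider the regression model with $\sigma=1$. There are a symmetric $T_L$-preorder and a set $A\in\G$ such that the granular approximation $\hat A$ with squared loss satisfies $E_A\|\hat A-A\|^2\ge c\,n^{3/5}$, with an absolute constant $c>0$. For the same relation and fixed $\delta$, the risk of $A^-$ is $O(n^{1/5}\ln n)$ uniformly over $\G$.
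\end{proposition}

\begin{proof}
Split $U$ into groups $U_1,\dots,U_k$ of size $m=k^4$ and put $\eta=k^{-2}$. For different instances $u\in U_i$ and $v\in U_j$, let $\R(u,v)=1-\eta\max(1,|i-j|)$. Since $1-\R$ is a metric, this is a $T_L$-preorder. Proposition \ref{prop:cover}(a) gives $W(\lambda)\le(1+\lambda)k$, which proves the claim about $A^-$.

Let $A=\frac12+i\eta$ on $U_i$, and put $\xi=\bar A-A$ and $e=\hat A-A$. The set $B=\frac12+\eta\mathbf{1}_{\xi>0}$ belongs to $\G$, and $\|B-A\|^2\le nk^2\eta^2=n\eta$. As $\hat A$ is the projection of $\bar A$ on the convex set $\G$,
\[
\langle\xi,B-\hat A\rangle\le\langle\hat A-A,B-\hat A\rangle\le\tfrac14\|B-A\|^2 .
\]
Since $E\langle\xi,B-A\rangle=n\eta/\sqrt{2\pi}$, we obtain $E\langle\xi,e\rangle\ge n\eta/8$.

The constraints imply $e(v)\le e(u)$ for $u\in U_i$, $v\in U_j$ and $i<j$. The intervals $[\min_{U_i}e,\max_{U_i}e]$ therefore have disjoint interiors, and their lengths $o_i$ are at most $\eta$. Put $\theta=2^{-10}$ and $s=\theta k\eta\ge\eta$. The intervals that meet $[-s,s]$ have total length at most $4s$. There are at most $\|e\|^2/(ms^2)$ other intervals. If $\Pi$ denotes averaging within groups, then
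\[
\|e-\Pi e\|^2\le m\sum_io_i^2\le4ms\eta+\frac{\eta^2\|e\|^2}{s^2}=4\theta n\eta^2+\frac{\eta\|e\|^2}{\theta^2}.
\]
Write $E\|e\|^2=x\,n\eta$. We have $\langle\xi,e\rangle=\langle\Pi\xi,e\rangle+\langle\xi,e-\Pi e\rangle$, $E\|\xi\|^2=n$ and $E\|\Pi\xi\|^2=k\le n\eta$. The Cauchy--Schwarz inequality yields
\[
\frac18\le\sqrt x+\sqrt{4\theta+x/\theta^2}\le\frac1{16}+1025\sqrt x .
\]
Hence $x$ is bounded below by an absolute constant, and $n\eta=n^{3/5}$.
\end{proof}

\subsection{Sharpness of the logarithmic factor}

\begin{proposition}
\label{prop:expander}
Consider the regression model with $\sigma=1$, and let $\delta\le1/8$. For infinitely many $n$ there is a symmetric $T_L$-preorder with $\M\le C$ and $\B_\delta\ge c\ln^2n$, where $c,C>0$ are absolute constants.
\end{proposition}

\begin{proof}
We use 3-regular expander graphs \cite{hoory}. There are arbitrarily large such graphs on which every function $f$, with mean $f_0$, satisfies
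\[
\|f-f_0\|^2\le C_0\sum_{\text{edges }uv}(f(u)-f(v))^2
\]
for an absolute constant $C_0$. Let $\R(u,v)=\max(0,1-\mathrm{dist}(u,v)/\sqrt n)$, where dist is the graph distance. A member of $\G$ changes by at most $1/\sqrt n$ along each of the $3n/2$ edges. The constant estimator equal to the mean of all labels thus has risk at most $1+3C_0/2$.

Put $k=\lfloor\frac12\log_2n\rfloor$ and $B_v(u)=\max(0,k-\mathrm{dist}(u,v))/\sqrt n$. Then $B_v\in\G$, and its support has at most $3\cdot2^k\le3\sqrt n$ elements. For large $n$ we get $\|B_v\|^2\le3k^2/\sqrt n\le1$. Lemma \ref{lem:twopoint} with $F=0$ gives $\B_\delta\ge k^2/4$.
\end{proof}

Together with Theorem \ref{thm:main}, this shows that for $\sigma=1$ and fixed $\delta\le1/8$, the factor $\ln^2n$ between confidence approximations and the minimax risk is the correct worst-case order. No method improves on it, whatever its running time.

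\section{Conclusion and future work}
\label{sec:concl}

In the Gaussian and binary models considered here, the granular width determines, up to logarithmic factors, how accurately a granularly representable set can be recovered on the given instances. This accuracy is reached in polynomial time for every $t$-norm and every $T$-preorder, by lower and upper approximations that enclose the unknown set with prescribed probability. Minimizing the squared relabeling cost can be worse by a power of $n$.

Several questions remain open. Proposition \ref{prop:expander} concerns confidence approximations, and we do not know whether a polynomial-time point estimator can always come within a constant factor of $\M$. The optimality result for binary labels excludes probabilities near 0 and 1, and we have not studied prediction on new instances. Finally, the constants in Algorithm \ref{alg:narrow} were chosen to keep the proof short. They are too large for datasets of ordinary size, so a practical version would need sharper tests.

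\appendix

\section{Proof of correctness for Algorithm \ref{alg:narrow}}
\label{app:proof}

We first examine round $k$ of one run. Its \emph{history} consists of the earlier batches $X$ of that run, their labels, and the earlier indices $j$. The history determines $V$ and the current intervals, which always have positive length. Together with the current index $j$, it determines the windows and the flow $\pi$.

Given the history and $j$, the labels in $V$ are independent and have their original distributions. Independently of them and of each other, the instances of $V$ enter $X$ with probability $(s_k-s_{k-1})/(1-s_{k-1})=q_k$. We write
\[
w(D)=\sum_{u\in D}w_u,\qquad H=w(V),\qquad \Delta=2J^2W(\Lambda).
\]

The first lemma says that the flow fills the node capacities up to a deficit governed by the granular width.

\begin{lemma}
\label{lem:flow}
The optimal value of (\ref{eq:flow}) is at least $H-\Delta$.
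\end{lemma}

\begin{proof}
Consider a cut of the network. Let $D$ contain the instances whose first copy is on the source side and whose second copy is on the sink side. For every $u\in V\setminus D$, an edge of capacity $w_u$ is cut. The capacity of the cut is thus at least
\[
H-w(D)+\frac1\Lambda\sum_{u\in D}w_u\sum_{v\in D:\,u\to v}w_v .
\]
If the last term is at least $w(D)$, the capacity is at least $H$. Otherwise, let $D'$ consist of those $u\in D$ for which the inner sum is at most $2\Lambda$. Markov's inequality gives $w(D')\ge w(D)/2$. The windows satisfy $t_u^2=w_u/J^2$ and $J^2\ge2$, so the windows on $D'$ form a $\Lambda$-sparse system. Hence $w(D)\le2J^2W(\Lambda)=\Delta$. The claim follows from the max-flow min-cut theorem.
\end{proof}

For $v\in V$ define
\[
\mu_v=\sum_{u\in V}\frac{\pi_{uv}}{w_v}\,\frac{m_u(b_u)}{h_u},\qquad
\mu'_v=-\sum_{u\in V}\frac{\pi_{vu}}{w_v}\,\frac{m_u(a_u)}{h_u}.
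\]

\begin{lemma}
\label{lem:conc}
Assume (A1). Given the history and $j$, each of the events
\[
Z_v-\lambda_0\mu_v\ge\beta\lambda_0/2,\qquad Z_v-\lambda_0\mu_v\le-\beta\lambda_0/2
\]
has probability at most $\delta/(4Kn^2)$. The same holds for $Z'_v$ and $\mu'_v$.
\end{lemma}

\begin{proof}
Put $c_u=\Lambda\pi_{uv}/(h_uw_v)$. The constraints of (\ref{eq:flow}) give $0\le c_u\le h_u\le1$ and
\[
\sum_uc_u^2\le\sum_uc_uh_u=\frac{\Lambda}{w_v}\sum_u\pi_{uv}\le\Lambda .
\]
Let $\psi_u=\psi(\bar A(u),b_u)$ and $m=m_u(b_u)$. For $|s|\le1$, condition (A1) and the inequality $e^y\le1+y+y^2$, valid for $|y|\le3/2$, give
\[
Ee^{s\psi_u}\le e^{sm+s^2/2}\le1+sm+3s^2 .
\]
It follows that
\[
E\exp(s\,c_u\psi_u\mathbf{1}_{u\in X})=1+q_k\big(Ee^{sc_u\psi_u}-1\big)\le\exp\big(q_k(sc_um+3s^2c_u^2)\big).
\]
We multiply over $u\in V$ and use $q_k\Lambda=\lambda_0$. This gives $E\exp(s(Z_v-\lambda_0\mu_v))\le\exp(3s^2\lambda_0)$. Markov's inequality with $s=\pm\beta/12$ bounds both probabilities by $\exp(-\beta^2\lambda_0/48)\le\delta/(4Kn^2)$. For $Z'_v$, use $\pi_{vu}$ and $-\psi(\bar A(u),a_u)$ in the same calculation.
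\end{proof}

Call an update \emph{wrong} if it sets $l_v=a_v$ although $A(v)<a_v$, or sets $r_v=b_v$ although $A(v)>b_v$.

\begin{lemma}
\label{lem:valid}
Under (A1) and (A2), the probability that either run makes a wrong update is at most $\delta/n$.
\end{lemma}

\begin{proof}
Suppose that $A(v)<a_v$. By (\ref{eq:rule}), every $u\to v$ satisfies $A(u)<b_u$, so $m_u(b_u)\le0$. Hence $\mu_v\le0$. Suppose next that $A(v)>b_v$. Every $u$ with $v\to u$ satisfies $A(u)>a_u$, so $m_u(a_u)\ge0$. Hence $\mu'_v\le0$. By Lemma \ref{lem:conc}, each test causes a wrong update with probability at most $\delta/(4Kn^2)$. The two runs contain at most $4Kn$ tests.
\end{proof}

The last lemma shows that a round removes a constant share of the total weight, up to the deficit of the flow.

\begin{lemma}
\label{lem:progress}
Assume (A1)--(A3), and fix a history without wrong updates. Let $H'$ be the sum of $(r_v-l_v)^2$ over $v\in V$ at the end of the round. Given this history,
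\[
EH'\le(1-\rho)H+\Delta/J .
\]
\end{lemma}

\begin{proof}
At the start of the round, $A(u)\in[l_u,r_u]$ for all $u$. By (A3), the numbers $m_u(a_u)/h_u$ and $m_u(b_u)/h_u$ lie in $[-1,1]$, and so do $\mu_v$ and $\mu'_v$. Fix $j$ and split $V$ into
\[
V_+=\{u:A(u)\ge b_u\},\qquad V_-=\{u:A(u)\le a_u\},\qquad V_0=V\setminus(V_+\cup V_-).
\]
By (\ref{eq:rule}), no flow goes from $V_+$ to $V_-$. Therefore
\begin{equation}
\label{eq:split}
\sum_{v\notin V_-}w_v\mu_v=\sum_{u\in V_+}\frac{m_u(b_u)}{h_u}\sum_{v\in V}\pi_{uv}
+\sum_{u\notin V_+}\ \sum_{v\notin V_-}\pi_{uv}\,\frac{m_u(b_u)}{h_u},
\end{equation}
where all sums are within $V$. By Lemma \ref{lem:flow}, the non-negative numbers $w_u-\sum_v\pi_{uv}$ add up to at most $\Delta$. Let $z_u$ be the distance from $A(u)$ to $[a_u,b_u]$, divided by $h_u$. By (A2) and (A3), the first term on the right of (\ref{eq:split}) is at least $\kappa\sum_{u\in V_+}w_uz_u-\Delta$.

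The flow entering $V_+\cup V_0$ is at most $w(V_+)+w(V_0)$, and at least $w(V_+)-\Delta$ of it comes from $V_+$. The second term is thus at least $-w(V_0)-\Delta$. We conclude that
\[
\sum_{v\notin V_-}w_v\mu_v\ge\kappa\sum_{u\in V_+}w_uz_u-w(V_0)-2\Delta .
\]
Exchanging the roles of outflow and inflow, and of $V_+$ and $V_-$, gives
\[
\sum_{v\notin V_+}w_v\mu'_v\ge\kappa\sum_{u\in V_-}w_uz_u-w(V_0)-2\Delta .
\]
Let $Y=\{v\in V:\max(\mu_v,\mu'_v)\ge\beta\}$. The two left sides add up to at most $2\beta H+2w(Y)$. Since $z_u=0$ on $V_0$,
\begin{equation}
\label{eq:decidable}
2\beta H+2w(Y)\ge\kappa\sum_{u\in V}w_uz_u-2w(V_0)-4\Delta .
\end{equation}

We now average over $j$. The $J-2$ possible windows of $u$ have disjoint interiors, so $P(u\in V_0)\le1/(J-2)=\kappa/20$. Pair each window in the first half with the window $(J-2)/2$ positions later. The two windows of a pair are separated by a gap of length $h_u(J-4)/(2J)$. As $J\ge22$, it follows that $Ez_u\ge(J-4)/(4J)\ge1/5$. The right side of (\ref{eq:decidable}) therefore has expectation at least $\kappa H/10-4\Delta=4\beta H-4\Delta$, and
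\[
E\,w(Y)\ge\beta H-2\Delta .
\]

By Lemma \ref{lem:conc}, each $v\in Y$ is updated with conditional probability at least $1/2$. Since $2\le j\le J-1$, an update shortens the interval by at least $h_v/J$, and it reduces the squared length by at least $w_v/J$. No interval grows. Hence $EH'\le H-(\beta H-2\Delta)/(2J)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The set $A^-$ is a finite union of granules, so it belongs to $\G$. If no update is wrong, then $l_u\le A(u)\le r_u$ for all $u$. In that case $G_{u,l_u}\subseteq A$ for all $u$, and
\begin{equation}
\label{eq:sandwich}
l_u\le A^-(u)\le A(u)\le A^+(u)\le r_u,\qquad u\in U.
\end{equation}
Part (a) follows from Lemma \ref{lem:valid}.

For part (b), consider the first run. Let $H_k$ be the sum of $(r_u-l_u)^2$ after round $k$ over the instances with $\zeta_u\ge s_k$. Let $\Phi_k$ be the expectation of $H_k$ multiplied by the indicator that the first $k$ rounds contain no wrong update. In round $k$ we have $H=H_{k-1}$ and $H_k\le H'$. Proposition \ref{prop:scaling} gives $W(\lambda_0/q_k)\le W(\lambda_0)/q_k$ and $\Phi_0\le nW(1)$. Lemma \ref{lem:progress} then yields
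\[
\Phi_k\le(1-\rho)\Phi_{k-1}+\frac{2J}{q_k}W(\lambda_0).
\]
We have $(1-\rho)^K\le1/n$. Since $1-\rho\le(1-\rho/2)^2$, we also have
\[
\sum_{k=1}^K\frac{(1-\rho)^{K-k}}{q_k}\le\frac4\rho\sum_{i\ge0}\Big(1-\frac\rho2\Big)^i=\frac8{\rho^2}.
\]
Consequently $\Phi_K\le W(1)+16J\rho^{-2}W(\lambda_0)$. The same bound holds for the second run, because the numbers $1-\zeta_u$ are also independent and uniform.

As $s_K<1/2$, every instance is counted in $H_K$ for the run from which it takes its interval. By (\ref{eq:sandwich}), the event that no update is wrong contributes at most twice the bound on $\Phi_K$ to each of $E\|A^+-A^-\|^2$ and $E\|A^--A\|^2$. The sets $A^-$, $A$ and $A^+$ always lie between $\bot$ and $\top$. By Lemma \ref{lem:valid} and Proposition \ref{prop:scaling}, the complementary event contributes at most $(\delta/n)\,nW(1)\le W(1)$. Both expectations are thus at most
\[
(3+32J\rho^{-2})\,W(\lambda_0).
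\]
Finally, $\lambda_0\le C'_\kappa\ln(n/\delta)$ for a constant $C'_\kappa\ge1$ depending only on $\kappa$. Proposition \ref{prop:scaling} gives $W(\lambda_0)\le C'_\kappa W(\ln(n/\delta))$, which proves part (b).
\end{proof}

\end{document}
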